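\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Ex-ante and Ex-post Fairness under Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For additive utilities, there is always an ex-ante envy-free lottery over allocations that are envy-free up to one item (EF1). Under cardinality constraints, each of the two properties can still be achieved separately. We prove that they cannot always be achieved together by complete allocations. This holds for every $n\geq 4$ agents, with additive utilities, $n+1$ goods and a single constraint. The two properties are also incompatible without any constraint, for three agents with submodular costs over chores.
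We then show that a constant relaxation suffices whenever $n$ is a prime power. For such $n$, for any number of item categories, and for arbitrary utilities over bundles, there is an exactly envy-free lottery over complete feasible allocations in which all but at most three of each agent's items are fixed in advance. For monotone utilities, every outcome is envy-free up to adding three items to one bundle and removing three from the other. The proof is topological and does not give an efficient algorithm.
\end{abstract}

\maketitle

\section{Introduction}

Indivisible items often come with quotas. An employee gets one office, a student takes a limited number of seminars from each department, and a nurse works one shift per day. Can a lottery that respects such quotas be fair both before and after it is drawn? If not, how much ex-post fairness must be given up? These are the questions of this paper.

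Suppose that four colleagues must be given one office each. There is also a single parking space, which everyone values above any office. Drawing everything uniformly at random is envy-free ex-ante, but one person may get both the space and the best office. Envy-freeness up to one item (EF1) requires that nobody prefers the office of the person who wins the space. This too is easy to arrange: let the colleagues pick offices in turn and give the space to the last of them. One would expect a suitable lottery over such outcomes to be envy-free. We show that there may be no such lottery.

Without quotas, the problem is well understood. Freeman, Shah, and Vaish~\cite{FSV} proved that, for additive utilities, an ex-ante envy-free lottery over EF1 allocations always exists. Aziz~\cite{Aziz} showed with the PS-Lottery Algorithm that the outcome of the probabilistic serial rule~\cite{BM} can be implemented in this way (see also~\cite{AFSV}). The existence result has since been extended to multi-demand utilities~\cite{HSV} and to additive mixtures of goods and chores~\cite{Mixed}. Panchapakesan and Vaish~\cite{PV} derive several such results from theorems on subsidies. For subadditive utilities, Feldman et al.~\cite{FMNP} obtain ex-post EF1 together with ex-ante envy-freeness up to a factor of two.

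The standard model of quotas is that of \emph{cardinality constraints}: the items are divided into categories, and an agent may receive only a given number from each. Biswas and Barman~\cite{BB} proved that EF1 allocations exist in this model for additive utilities. Budish et al.~\cite{BCKM} showed that every fractional allocation satisfying the constraints can be implemented by a lottery over feasible allocations. The closest result that combines ex-ante and ex-post fairness is due to Cookson, Ebadian, and Shah~\cite{CES}. It concerns the case in which each category consists of copies of a single good. For additive utilities, they find a Pareto optimal, ex-ante envy-free lottery whose outcomes are envy-free up to adding one good and removing one good.

Two natural approaches fail for general categories. One can run the PS-Lottery Algorithm independently in each category, but the ex-post envy then grows with the number of categories. One can also look for a partition into bundles that every agent finds nearly equal, and assign the bundles uniformly at random. By the discrepancy bound of Manurangsi and Meka~\cite{MM}, the ex-post envy can then be $\Omega(\sqrt n)$ items for $n$ agents.

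We prove two main results.
\begin{itemize}
\item \emph{One item is not enough.} For every $n\geq 4$, there is an additive instance with one cardinality constraint in which no lottery over complete, feasible EF1 allocations is ex-ante envy-free (Theorem~\ref{th:imp}).
\item \emph{A constant number of items is enough if $n$ is a prime power.} For such $n$, exact ex-ante envy-freeness can be achieved while leaving at most three of each agent's items to chance (Theorem~\ref{th:main}). The constant does not depend on the number of agents, items or categories. The utilities may be arbitrary functions of the bundle, so the result covers goods, chores, complementarities and every expected-utility attitude to risk. For monotone utilities, each outcome is envy-free up to adding three items and removing three items.
\end{itemize}
To our knowledge, no bound independent of the size of the instance was known for general categories, even for additive utilities and prime-power $n$.

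Several smaller results complete the picture. For prime-power $n$ and monotone utilities, the same method gives a deterministic feasible allocation that is envy-free up to three items. The ordinal guarantee of the PS-Lottery Algorithm is lost already for three agents. For submodular chores, ex-ante envy-freeness and ex-post EF1 are incompatible even without constraints. For two agents with additive utilities, they remain compatible under all cardinality constraints.

Our positive result uses equivariant topology, as do earlier envy-freeness results for a prime-power number of agents~\cite{AK,JPZ,CRDS}. The closest of these is by Cookson et al.~\cite{CRDS}. Building on work of Dupr\'e la Tour and Igarashi, they treat balanced allocations, which correspond to a single category. They use lotteries over partial allocations as a step towards one deterministic allocation. In our setting the lottery itself is the result, so all of its outcomes must be complete and must respect all categories. The new ingredient is a space of such lotteries in which each dimension makes at most two more items uncertain. We spread this uncertainty over the agents with the constraint method of Blagojevi\'c, Frick, and Ziegler~\cite{BFZ}.

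\section{Preliminaries}

There is a set $N=\{1,\ldots,n\}$ of $n\geq 2$ agents and a finite non-empty set $O$ of items. The items are partitioned into \emph{categories}. Each category $C$ has an integer \emph{capacity} $k_C$ with $|C|\leq nk_C$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of $O$ into possibly empty bundles such that $|A_i\cap C|\leq k_C$ for every agent $i$ and category $C$. Thus allocations are always complete and feasible. The unconstrained model is the case $k_C=|C|$.

Agent $i$ has a utility function $u_i:2^O\to\R$. It is \emph{monotone} if $u_i(S)\leq u_i(S')$ whenever $S\subseteq S'$. It is \emph{additive} if $u_i(S)=\sum_{o\in S}u_i(o)$, where $u_i(o)\geq 0$ for all $o$.

\paragraph{Fairness Properties}

For monotone utilities, an allocation $A$ is \emph{envy-free up to $k$ items (EF$k$)} if for all $i,j\in N$ there is a set $R$ with $|R|\leq k$ and $u_i(A_i)\geq u_i(A_j\setminus R)$. It is \emph{EF$^k_k$} if for all $i,j\in N$ there are sets $S,R\subseteq O$ with $|S|,|R|\leq k$ and
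\[
u_i(A_i\cup S)\geq u_i(A_j\setminus R).
\]
The case $k=1$ of the second notion is due to Barman and Krishnamurthy~\cite{BK}. For additive utilities, EF$^k_k$ implies $u_i(A_j)-u_i(A_i)\leq 2k\max_o u_i(o)$.

A \emph{lottery} is a probability distribution over allocations, and its \emph{outcomes} are the allocations of positive probability. A lottery has a property \emph{ex-post} if all its outcomes have it. It is \emph{ex-ante envy-free (EF)} if
\[
\E[u_i(A_i)]\geq \E[u_i(A_j)]\qquad\text{for all } i,j\in N.
\]
For additive utilities, it is \emph{ex-ante SD-EF} if $\E|A_i\cap U|\geq \E|A_j\cap U|$ for all $i,j\in N$ and all sets of the form $U=\{o: u_i(o)\geq\theta\}$.

We call a lottery \emph{$k$-local} if there are sets $K_1,\ldots,K_n$ such that $K_i\subseteq A_i$ and $|A_i\setminus K_i|\leq k$ for every outcome $A$ and every agent $i$. Each agent then knows all but at most $k$ of her items before the draw, although there may be many candidates for the remaining ones. Locality turns ex-ante fairness into ex-post fairness.

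\begin{lemma}\label{lem:expost}
Let $A$ be an outcome of a $k$-local, ex-ante EF lottery, and let $i,j\in N$. Then there are feasible bundles $B_i$ and $B_j$ with $u_i(B_i)\geq u_i(B_j)$ that arise from $A_i$ and $A_j$, respectively, by removing at most $k$ items and adding at most $k$ items. If the utilities are monotone, then $A$ is EF$^k_k$.
\end{lemma}
\begin{proof}
Among the bundles that $i$ receives with positive probability, let $B_i$ maximize $u_i$. Among those that $j$ receives with positive probability, let $B_j$ minimize $u_i$. Then
\[
u_i(B_i)\geq \E[u_i(A_i)]\geq\E[u_i(A_j)]\geq u_i(B_j),
\]
and locality gives the first claim. For monotone utilities, take $S=B_i\setminus K_i$ and $R=A_j\setminus K_j$. Then $A_i\cup S\supseteq B_i$ and $A_j\setminus R\subseteq B_j$.
\end{proof}

\begin{example}
Two agents have additive utility $1$ for each of $2r+1$ items, and each item is a category of its own. Tossing a separate coin for each category is ex-ante EF, but one agent may get everything. Giving $r$ items to each agent and tossing a coin for the last item is ex-ante EF and $1$-local.
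\end{example}

\section{Envy-free Lotteries with Three Uncertain Items}

We first describe the three tools on which the construction rests.

\paragraph{Packets}

Add fewer than $n$ dummy items to each category $C$ so that its size becomes $n\lceil |C|/n\rceil$. The utilities ignore the dummy items. Split each category into \emph{packets} of $n$ items, and let $T$ be the total number of packets. A \emph{packet allocation} gives each agent exactly one item from each packet. After the dummy items are discarded, each agent has at most $\lceil |C|/n\rceil\leq k_C$ items of $C$. Hence every packet allocation is an allocation.

We will first distribute the items among $n$ anonymous \emph{slots}, and only afterwards match the agents to the slots.

\paragraph{The Permutohedron}

Number the items of each packet from $1$ to $n$. A distribution of one packet is then a permutation $\pi$, where slot $s$ gets item $\pi(s)$. The permutohedron $P\subseteq\R^n$ is the polytope whose vertices are the $n!$ vectors $(\pi(1),\ldots,\pi(n))$.

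The non-empty faces of $P$ correspond to the ordered partitions $(S_1,\ldots,S_r)$ of the slots into non-empty blocks~\cite{Ziegler}. The face of such a partition has dimension $n-r$. Its vertices are the permutations that give the first $|S_1|$ items to $S_1$, the next $|S_2|$ items to $S_2$, and so on. A slot that forms a block by itself gets the same item at all vertices of the face. Since $|S_h|\leq 2(|S_h|-1)$ whenever $|S_h|\geq 2$, we have the following.
\begin{equation}\label{eq:face}
\text{On a $d$-dimensional face of $P$, the items of at most $2d$ slots vary.}
\end{equation}
This is the reason for using $P$ instead of the usual polytope of bistochastic matrices. Along a single edge of that polytope, the items of all $n$ slots can change.

\paragraph{Volovikov's Theorem}

We use the following standard generalization of the Borsuk--Ulam theorem~\cite{Volovikov}. It is the only step that requires a prime power.

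\begin{quote}
Let $G=(\mathbb{Z}_p)^a$ with $p$ prime and $a\geq1$. Let $G$ act linearly on a real vector space $W$ of dimension $d\geq 1$, with $0$ as the only vector fixed by all of $G$. Let $G$ act on a $(d-1)$-connected finite cell complex $X$. Then every continuous $G$-equivariant map $X\to W$ has a zero.
\end{quote}

The action on $X$ need not be free. It is often assumed to have no fixed point, but a fixed point is itself a zero of every equivariant map.

\medskip
We now prove the main result. The idea is to consider lotteries indexed by the low-dimensional faces of $P^T$. Envy-freeness costs $n-1$ dimensions, and another $n-1$ dimensions ensure that no slot is much more uncertain than the others.

\begin{theorem}\label{th:main}
Let $n$ be a prime power. For all cardinality constraints and all utility functions $u_i:2^O\to\R$, there is a $3$-local, ex-ante EF lottery. If the utilities are monotone, it is ex-post EF$^3_3$. If they are additive, every outcome satisfies $u_i(A_j)-u_i(A_i)\leq 6\max_o u_i(o)$ for all $i,j\in N$.
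\end{theorem}

The theorem follows from Lemma~\ref{lem:expost} and the next lemma, in which we take $f_i$ to be the expected utility of agent $i$.

\begin{lemma}\label{lem:main}
Let $n$ be a prime power. For each agent $i$, let $f_i$ be a continuous real function on the probability distributions over bundles. Then there is a lottery over packet allocations with the following properties.
\begin{enumerate}
\item[(i)] In all but at most three packets, the item of any given agent is the same in every outcome.
\item[(ii)] If $\lambda_j$ denotes the distribution of agent $j$'s bundle, then $f_i(\lambda_i)\geq f_i(\lambda_j)$ for all $i,j\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $n=p^a$ and identify the slots with the elements of $G=(\mathbb{Z}_p)^a$. Then $G$ acts transitively on the slots by translation. Let $Q=P^T$, with one factor for each packet. The vertices of $Q$ are the packet allocations to slots. The group $G$ acts on $Q$ by isometries, permuting the slots in all factors at once.

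\emph{Step 1: points of $Q$ as lotteries.}
To the barycenter of each face of $Q$, assign the uniform lottery over the vertices of that face. Extend this assignment affinely over each simplex of the barycentric subdivision of $Q$. We obtain a lottery $\Lambda(z)$ that depends continuously on $z\in Q$. Its outcomes are vertices of the smallest face $F(z)$ that contains $z$. Let $\Lambda_s(z)$ be the distribution of the bundle of slot $s$. By symmetry, $\Lambda_{gs}(gz)=\Lambda_s(z)$ for all $g\in G$.

\emph{Step 2: measuring uncertainty.}
For a face $F$ of $Q$ and a slot $s$, let $\nu_s(F)$ be the number of packets in which the item of $s$ is not the same at all vertices of $F$. The face $F$ is a product of faces of $P$ whose dimensions add up to $\dim F$. Therefore~\eqref{eq:face} gives
\begin{equation}\label{eq:count}
\sum_s \nu_s(F)\leq 2\dim F .
\end{equation}
Let $Y_s$ be the union of all faces $F$ with $\nu_s(F)\leq 3$. This set is compact and contains all vertices. Since $\nu_s$ does not increase when we pass to a subface, $z\in Y_s$ holds if and only if $\nu_s(F(z))\leq 3$. Let $\delta_s(z)$ be the Euclidean distance from $z$ to $Y_s$. It is continuous in $z$, and $\delta_{gs}(gz)=\delta_s(z)$.

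\emph{Step 3: measuring demand.}
We use preference weights as in~\cite{AK,JPZ,CRDS}. Fix $\eps>0$ and define
\begin{align*}
w_{is}(z)&=\max\Bigl\{0,\ \eps+f_i(\Lambda_s(z))-\max_t f_i(\Lambda_t(z))\Bigr\},\\
x_{is}(z)&=\frac{w_{is}(z)}{\sum_t w_{it}(z)},\qquad\qquad D_s(z)=\sum_{i\in N}x_{is}(z).
\end{align*}
The denominator is at least $\eps$, so these functions are continuous. Moreover, $\sum_s D_s(z)=n$ and $D_{gs}(gz)=D_s(z)$.

\emph{Step 4: equalizing both.}
Let $X$ be the union of the faces of $Q$ of dimension at most $2n-2$. It is invariant under $G$. As the $(2n-2)$-skeleton of a contractible complex, it is $(2n-3)$-connected. Let $V=\{y\in\R^n:\sum_s y_s=0\}$, with $G$ permuting the coordinates. By transitivity, $0$ is the only fixed vector of $V$. The map
\[
z\mapsto\Bigl(\bigl(D_s(z)-1\bigr)_s,\ \bigl(\delta_s(z)-\tfrac1n\textstyle\sum_t\delta_t(z)\bigr)_s\Bigr)
\]
from $X$ to $V\oplus V$ is continuous and equivariant, and $\dim (V\oplus V)=2n-2$. By Volovikov's theorem, it has a zero $z_\eps$.

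By~\eqref{eq:count}, we have $\sum_s\nu_s(F(z_\eps))\leq 4n-4<4n$. Hence some slot $s$ has $\nu_s(F(z_\eps))\leq 3$, that is, $\delta_s(z_\eps)=0$. All the distances $\delta_s(z_\eps)$ are equal, so all of them are zero. Thus $z_\eps$ lies in $Y=\bigcap_s Y_s$.

Since $D_s(z_\eps)=1$ for all $s$, the matrix $(x_{is}(z_\eps))$ is bistochastic. By Birkhoff's theorem, there is a bijection $\sigma_\eps$ from agents to slots with $x_{i\sigma_\eps(i)}(z_\eps)>0$ for all $i$. This means that
\[
f_i(\Lambda_{\sigma_\eps(i)}(z_\eps))>\max_t f_i(\Lambda_t(z_\eps))-\eps\qquad\text{for all } i\in N.
\]

\emph{Step 5: passing to the limit.}
The set $Y$ is compact, and there are finitely many bijections. Along a suitable sequence $\eps\to0$, the points $z_\eps$ therefore converge to some $z\in Y$ while $\sigma_\eps$ equals a fixed $\sigma$. Draw from $\Lambda(z)$ and give each agent $i$ the bundle of slot $\sigma(i)$. Property (i) holds because $z\in Y$, and property (ii) holds by continuity.
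\end{proof}

\begin{remark}
Theorem~\ref{th:main} also holds if the feasible bundles are the independent sets of a transversal matroid, provided that $O$ can be partitioned into $n$ of them. This follows from a known reduction (see~\cite{CS}). Fix such a partition and, in the bipartite graph defining the matroid, a matching that covers each part. The items matched to the same vertex form a category of size at most $n$. Any bundle with at most one item from each of these categories is independent.
\end{remark}

\section{Additionally Obtaining a Deterministic Allocation}

In Theorem~\ref{th:main}, an agent may be unlucky with her own uncertain items. This is why the ex-post guarantee adds items to her bundle. If we want only a single allocation, a pessimistic choice of the functions $f_i$ removes the need for additions.

\begin{theorem}\label{th:det}
Let $n$ be a prime power. For all cardinality constraints and all monotone utilities, there is an EF3 allocation.
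\end{theorem}
\begin{proof}
For a distribution $\lambda$ over bundles, let $H_\theta(\lambda)$ be the set of items that occur with probability greater than $\theta$. Define
\[
f_i(\lambda)=2\int_{1/2}^1 u_i(H_\theta(\lambda))\,d\theta .
\]
If each item probability changes by at most $\eta$, then $H_\theta$ changes only for a set of $\theta$ of measure at most $nT\eta$. So $f_i$ is continuous, and Lemma~\ref{lem:main} applies.

Consider the resulting lottery. In each packet, the agent--item pairs of probability greater than $1/2$ form a matching. Extend it to a perfect matching. This gives a packet allocation $A$ with $A_i\supseteq H_{1/2}(\lambda_i)$ for all $i$. Let $K_j\subseteq A_j$ be the set of items that $j$ receives with probability one. By property (i), $|A_j\setminus K_j|\leq 3$. Monotonicity and property (ii) give
\[
u_i(A_i)\geq f_i(\lambda_i)\geq f_i(\lambda_j)\geq u_i(K_j). \qedhere
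\]
\end{proof}

The stronger guarantee EF1 is known for additive utilities~\cite{BB}, and for a single category with prime-power $n$~\cite{CRDS}. Theorem~\ref{th:det} allows non-additive utilities and many categories at the same time.

\section{Impossibility Results}

We next show that the ex-post guarantee of Theorem~\ref{th:main} cannot be strengthened to EF1.

The first two results use the situation from the introduction. There are $n$ \emph{houses}, which form a category of capacity one, and a \emph{prize} $g$, which is unconstrained. Every allocation gives each agent exactly one house. We call the agent who also gets $g$ the \emph{winner}. Suppose that utilities are additive and that each agent values $g$ strictly more than any house. Then removing the winner's house does not eliminate anyone's envy of her, so EF1 implies the following.
\begin{equation}\label{eq:star}
\text{No agent strictly prefers the winner's house to her own.}
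\end{equation}

\begin{theorem}\label{th:imp}
For every $n\geq 4$, ex-ante EF and ex-post EF1 are incompatible for $n$ agents with additive utilities, even with $n+1$ goods and a single cardinality constraint.
\end{theorem}

\begin{proof}
Let $L=5n^3$ and $\eps=1/L$. The houses are $a$, $c$, and $n-2$ identical houses of type $b$. The utilities are as follows.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ccccc}
 & $g$ & $a$ & $b$ & $c$\\
\midrule
$1$ & $2L$ & $L$ & $L+1$ & $0$\\
$2$ & $L^2$ & $1$ & $0$ & $0$\\
$3$ & $L^3$ & $0$ & $2$ & $1$\\
$4,\ldots,n$ & $L^2$ & $1$ & $2$ & $0$
\end{tabular}
\end{center}
Suppose that some lottery is ex-ante EF and ex-post EF1. Let $\rho_i$ be the probability that agent $i$ wins. Let $\alpha_i,\beta_i,\gamma_i$ be the probabilities that her house is $a$, of type $b$, or $c$. Then $\alpha_i+\beta_i+\gamma_i=1$, and
\[
\sum_i\rho_i=\sum_i\gamma_i=1,\qquad \sum_i\beta_i=n-2 .
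\]
We will show that agent $3$ gets a $b$ house with probability about $1-1/n$, and that all the other agents except agent $2$ must then do so as well. There are not enough $b$ houses for this.

\emph{Consequences of ex-post EF1.}
Condition~\eqref{eq:star} yields three facts.
\begin{enumerate}
\item[(a)] $\alpha_3=0$. If agent $3$ holds $a$ and wins, agent $2$ prefers the winner's house. If she holds $a$ and does not win, she prefers the winner's house herself.
\item[(b)] $\gamma_j\leq\rho_j$ for $j\geq4$. House $c$ is the unique worst house of agent $j$, so she can hold it only as the winner.
\item[(c)] $\gamma_1\geq\rho_1$. Suppose that agent $1$ wins. She cannot hold $a$, because of agent $2$. If she held a $b$ house, each of the $n-2$ agents $3,\ldots,n$ would need a $b$ house, and only $n-3$ would remain. So she holds $c$.
\end{enumerate}

\emph{The prize.}
Every agent $j\geq2$ values all houses between $0$ and $2$. As she does not envy any agent $i$ ex-ante, we have $u_j(g)(\rho_i-\rho_j)\leq2$. Hence, for all $i\in N$,
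\begin{equation}\label{eq:prize}
\rho_i-\rho_j\leq 2\eps^2\quad (j\geq2),\qquad\qquad \rho_i-\rho_3\leq 2\eps^3 .
\end{equation}

\emph{Agent $1$.}
Her expected utility for the bundle of agent $j$ is $2L\rho_j+L(1-\gamma_j)+\beta_j$. By (c), her expected utility for her own bundle is at most $L\rho_1+L+\beta_1$. Ex-ante EF and~\eqref{eq:prize} therefore give, for all $j\geq2$,
\begin{equation}\label{eq:one}
L(\rho_j-\gamma_j)+\beta_j-\beta_1\ \leq\ L(\rho_1-\rho_j)\ \leq\ 2\eps .
\end{equation}
Since $\beta_j-\beta_1\geq-1$, we get $\rho_j-\gamma_j\leq\eps(1+2\eps)$ for $j\geq 2$. Together with (c), this shows that
\begin{equation}\label{eq:gamma}
\gamma_j\geq\rho_j-2\eps\qquad\text{for all } j\in N.
\end{equation}
For $j=4$, the term $L(\rho_j-\gamma_j)$ in~\eqref{eq:one} is non-negative by (b). It follows that
\begin{equation}\label{eq:four}
\beta_1\geq\beta_4-2\eps\qquad\text{and}\qquad \rho_4\leq\rho_1+\eps .
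\end{equation}
In particular, $\rho_3\leq\rho_4+2\eps^2\leq\rho_1+2\eps$. Using~\eqref{eq:prize} for the other agents and then averaging, we obtain
\begin{equation}\label{eq:rho}
\rho_3\leq\rho_j+2\eps\quad\text{for all } j\in N,\qquad\text{and so}\qquad \rho_3\leq \frac1n+2\eps .
\end{equation}

\emph{Agent $3$.}
By~\eqref{eq:gamma}, we have $\gamma_3-\rho_3=\sum_{j\neq3}(\rho_j-\gamma_j)\leq2n\eps$. By (a),
\begin{equation}\label{eq:three}
\beta_3=1-\gamma_3\geq1-\rho_3-2n\eps .
\end{equation}

\emph{Agents $4,\ldots,n$.}
Let $j\geq 4$. Her expected utility for her own house is $\alpha_j+2\beta_j=1-\gamma_j+\beta_j$. Since she does not envy agent $3$ and $\alpha_3=0$,
\[
L^2\rho_j+1-\gamma_j+\beta_j\ \geq\ L^2\rho_3+2\beta_3 .
\]
By~\eqref{eq:prize}, $L^2(\rho_j-\rho_3)\leq2\eps$. By~\eqref{eq:gamma} and~\eqref{eq:rho}, $\gamma_j\geq\rho_3-4\eps$. With~\eqref{eq:three}, these give
\begin{equation}\label{eq:beta}
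\beta_j\ \geq\ 2\beta_3-1+\gamma_j-2\eps\ \geq\ 1-\rho_3-(4n+6)\eps .
\end{equation}

\emph{Counting the $b$ houses.}
By~\eqref{eq:four}--\eqref{eq:beta}, every agent $i\neq2$ has $\beta_i\geq1-1/n-(4n+10)\eps$. Since $(n-1)(4n+10)<5n^2$, we conclude that
\[
\sum_i\beta_i\ >\ \frac{(n-1)^2}{n}-5n^2\eps\ =\ n-2+\frac1n-\frac1n\ =\ n-2,
\]
which is a contradiction.
\end{proof}

\begin{remark}
Condition~\eqref{eq:star} also follows from the weaker requirement that $u_i(A_j)-u_i(A_i)\leq\max_o u_i(o)$ for all $i,j$. Measure each agent's ex-post envy in units of her most valuable item. For additive utilities and every prime power $n\geq4$, the best bound compatible with ex-ante EF is then greater than $1$ and at most $6$.
\end{remark}

The PS-Lottery Algorithm is ex-ante SD-EF. This stronger property conflicts with ex-post EF1 already for three agents. The rankings of the houses below are those with which Bogomolnaia and Moulin~\cite{BM} show that random priority is not envy-free.

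\begin{theorem}\label{th:sd}
Ex-ante SD-EF and ex-post EF1 are incompatible for three agents with additive utilities, even with four goods and a single cardinality constraint.
\end{theorem}
\begin{proof}
Take houses $a,b,c$ and any additive utilities with the rankings
\[
1:\ g\succ a\succ b\succ c,\qquad 2:\ g\succ b\succ a\succ c,\qquad 3:\ g\succ b\succ c\succ a .
\]
Suppose that a lottery has both properties, and use the notation of the previous proof. Ex-ante SD-EF gives $\rho_1=\rho_2=\rho_3=1/3$. It also gives $\gamma_1=\gamma_2$, because agents $1$ and $2$ have the same three best items.

By~\eqref{eq:star}, agent $2$ holds $c$ whenever she wins. Thus $\gamma_1=\gamma_2\geq1/3$. Agent $1$ can hold $c$ only as the winner, so she too holds $c$ whenever she wins. In both events, \eqref{eq:star} forces agent $3$ to hold $b$. Hence $\beta_3\geq2/3>\beta_2$, which violates SD-EF for agent $2$ and the set $\{g,b\}$.
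\end{proof}

Theorem~\ref{th:main} also covers non-additive chores. For these, EF1 is out of reach even without constraints. Let $c_i=-u_i$ be the cost function of agent $i$, and assume that it is monotone. An allocation of chores is EF1 if for all $i,j$ there is a set $R$ with $|R|\leq1$ and $c_i(A_i\setminus R)\leq c_i(A_j)$.

\begin{theorem}\label{th:chores}
Without any constraints, ex-ante EF and ex-post EF1 are incompatible for three agents with monotone submodular costs over four chores.
\end{theorem}
\begin{proof}
Let $O=\{o_1,o_2,o_3,o_4\}$. The cost $c_i(S)$ depends only on $|S|$ and on whether $o_i\in S$.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{cccccc}
$|S|$ & $0$ & $1$ & $2$ & $3$ & $4$\\
\midrule
$o_i\in S$ & -- & $7$ & $14$ & $14$ & $14$\\
$o_i\notin S$ & $0$ & $8$ & $11$ & $14$ & --
\end{tabular}
\end{center}
The marginal costs of a first, second, third and fourth chore lie in $\{7,8\}$, $\{3,6,7\}$, $\{0,3\}$ and $\{0\}$, respectively. So $c_i$ is monotone and submodular.

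Let $A$ be EF1. Some agent has at least two chores, so no bundle can be empty, and the bundle sizes are $2,1,1$. By symmetry, assume that agent $1$ holds the pair. The pair contains $o_1$. Otherwise, her cost after any removal is $8$, while another agent's bundle $\{o_1\}$ costs her $7$. Consider
\[
\Phi(A)=3\sum_i c_i(A_i)-\sum_{i,j}c_i(A_j).
\]
If $A_1=\{o_1,o_4\}$, then $\Phi(A)\geq3(14+7+7)-(30+26+26)=2$. Otherwise, by symmetry, $A_1=\{o_1,o_2\}$, and $\Phi(A)\geq3(14+8+7)-(30+30+26)=1$. So $\Phi$ is positive on every EF1 allocation. But summing the ex-ante EF inequalities gives $\E[\Phi(A)]\leq0$.
\end{proof}

\section{Two Agents}

For two agents with additive utilities, the constrained problem reduces to the unconstrained one.

\begin{theorem}\label{th:two}
For two agents with additive utilities and any cardinality constraints, an ex-ante EF and ex-post EF1 lottery can be computed in polynomial time.
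\end{theorem}
\begin{proof}
Write packet $t$ as $\{x_t,y_t\}$ with $u_1(x_t)\geq u_1(y_t)$. If $u_2(y_t)\geq u_2(x_t)$, give $x_t$ to agent $1$ and $y_t$ to agent $2$. This adds nothing to the envy of either agent.

Replace each remaining packet $t$ by a virtual good that is worth $u_i(x_t)-u_i(y_t)\geq0$ to agent $i$. Run the PS-Lottery Algorithm~\cite{Aziz} on the virtual goods. The recipient of virtual good $t$ gets $x_t$, and the other agent gets $y_t$.

In every outcome, $u_i(A_j)-u_i(A_i)$ is at most the corresponding difference for the virtual goods. Taking expectations gives ex-ante EF. If the virtual difference is positive, it is at most $u_i(x_t)-u_i(y_t)\leq u_i(x_t)$ for some $t$ with $x_t\in A_j$. This gives ex-post EF1.
\end{proof}

\section{Conclusion}

A single cardinality constraint can make ex-ante envy-freeness incompatible with ex-post EF1. When the number of agents is a prime power, however, the conflict is limited to a constant number of items, whatever the utilities and the number of categories. Table~\ref{tab:summary} summarizes the results for goods.

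\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Agents & Utilities & Ex-ante & Ex-post & Always achievable?\\
\midrule
$n=2$ & additive & EF & EF1 & yes (Theorem~\ref{th:two})\\
$n=3$ & additive & SD-EF & EF1 & no (Theorem~\ref{th:sd})\\
$n\geq4$ & additive & EF & EF1 & no (Theorem~\ref{th:imp})\\
prime power & monotone & EF & EF$^3_3$ & yes (Theorem~\ref{th:main})\\
\bottomrule
\end{tabular}
\caption{Lotteries over complete allocations under cardinality constraints.}
\label{tab:summary}
\end{table}

Several questions remain open. We do not know whether Theorem~\ref{th:main} holds with some constant for every $n$, even for additive utilities. The theorem gives neither an efficient algorithm nor an efficiency guarantee. We also do not know whether ex-post EF$^3_3$ can be replaced by ex-post EF$k$ for a constant $k$, or whether Theorem~\ref{th:imp} extends to three agents. Finally, Theorem~\ref{th:chores} does not settle the corresponding question for unconstrained monotone goods.

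\begin{thebibliography}{99}

\bibitem{AK} S.~Avvakumov and R.~Karasev. Envy-free division using mapping degree. \emph{Mathematika}, 67, 2021.

\bibitem{Aziz} H.~Aziz. Simultaneously achieving ex-ante and ex-post fairness. In \emph{Proc. WINE}, 2020.

\bibitem{Mixed} H.~Aziz, X.~Bu, X.~Lu, S.~Mackenzie, M.~Suzuki, B.~Tao, and T.~Walsh. Best-of-both-worlds fairness for mixed goods and chores. arXiv:2607.10232, 2026.

\bibitem{AFSV} H.~Aziz, R.~Freeman, N.~Shah, and R.~Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. \emph{Operations Research}, 72, 2024.

\bibitem{BK} S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{Proc. AAAI}, 2019.

\bibitem{BB} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{Proc. IJCAI}, 2018.

\bibitem{BFZ} P.~V.~M. Blagojevi\'c, F.~Frick, and G.~M. Ziegler. Tverberg plus constraints. \emph{Bulletin of the London Mathematical Society}, 46, 2014.

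\bibitem{BM} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100, 2001.

\bibitem{BCKM} E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom. Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103, 2013.

\bibitem{CRDS} B.~Cookson, J.~de~Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem{CES} B.~Cookson, S.~Ebadian, and N.~Shah. Constrained fair and efficient allocations. In \emph{Proc. AAAI}, 2025. arXiv:2411.00133.

\bibitem{CS} B.~Cookson and N.~Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121, 2026.

\bibitem{FMNP} M.~Feldman, S.~Mauras, V.~V. Narayan, and T.~Ponitka. Breaking the envy cycle: Best-of-both-worlds guarantees for subadditive valuations. In \emph{Proc. EC}, 2024. arXiv:2304.03706.

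\bibitem{FSV} R.~Freeman, N.~Shah, and R.~Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. In \emph{Proc. EC}, 2020. arXiv:2005.14122.

\bibitem{HSV} M.~Hoefer, M.~Schmalhofer, and G.~Varricchio. Best of both worlds: Agents with entitlements. \emph{Journal of Artificial Intelligence Research}, 2024. arXiv:2209.03908.

\bibitem{JPZ} D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c. Splitting necklaces, with constraints. \emph{SIAM Journal on Discrete Mathematics}, 35, 2021.

\bibitem{MM} P.~Manurangsi and R.~Meka. Tight lower bound for multicolor discrepancy. Preprint, 2025.

\bibitem{PV} S.~Panchapakesan and R.~Vaish. Best-of-both-worlds fair division via subsidies. arXiv:2610.14994, 2026.

\bibitem{Volovikov} A.~Yu. Volovikov. On a topological generalization of the Tverberg theorem. \emph{Mathematical Notes}, 59, 1996.

\bibitem{Ziegler} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

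\end{thebibliography}

\end{document}
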